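# Streaming Coresets for M-Estimators in Optimal Space and Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We maintain a $(k,\epsilon)$-coreset for $M$-estimator clustering over an insertion-only stream in a general metric space. Let $n$ bound both the length of the stream and the size of the space. For $k$-median, $k$-means and the Huber, Cauchy and Tukey losses, our algorithm uses $O(\epsilon^{-2}(k\log n+\log\frac1\delta))$ space and $O(k)$ worst-case update time. With probability $1-\delta$ it is correct at all times, even against an adversary who sees its memory. The time is optimal, and so is the space for $\delta\ge n^{-k}$. The main theorem of Braverman, Feldman, Lang and Rus (RANDOM 2019) gives $O(\epsilon^{-2}k(\log k\log n+\log\frac1\delta))$ for both resources, on streams fixed in advance.

With the same update time and an extra factor $\log n$ in space, which we prove necessary, we maintain one coreset for all these losses at all scales simultaneously. Finally, for arbitrary $\rho$-metrics with fixed $\rho>1$, we show that the optimal space is $\Theta(\epsilon^{-2}k^2\log n)$. The earlier theorem therefore cannot hold in the full generality in which it is stated.

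**Keywords and phrases** Streaming, Clustering, Coresets, Update time, Adversarial robustness

## 1 Introduction

A coreset is a small weighted set on which every choice of $k$ centers has nearly the same cost as on the input. On a stream we want to keep it in little memory and to finish each update before the next point arrives. If the coreset is published, we also want it to stay valid when later points depend on it.

Braverman, Feldman, Lang and Rus [6] gave a streaming construction for $M$-estimators that avoids the merge-and-reduce tree. Their Theorem 3 bounds both space and worst-case update time by $O(\epsilon^{-2}k(\log k\log n+\log\frac1\delta))$. We improve on it in three ways.

1. **Optimal time and space (Theorem 3).** For every estimator named in [6], the worst-case update time drops to $O(k)$, with no dependence on $\epsilon$, $\delta$, $n$ or the aspect ratio. The space drops to the offline optimum, and the stream may be adaptive. To our knowledge, all earlier algorithms for general metrics lose at least logarithmic factors in update time, even with amortization.
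2. **One coreset for all standard losses (Theorem 10).** The loss and its scale parameter can be chosen after the stream has passed. This costs a factor $\Theta(\log n)$ in space and nothing in time.
3. **The correct bound for $\rho$-metrics (Theorem 12).** Theorem 3 of [6] is stated under a relaxed triangle inequality alone. In that generality, quadratic dependence on $k$ is unavoidable. We attain the optimal space with update time $O(k+\epsilon^2\log\frac n\delta)$.

The matching lower bounds are Theorems 14 and 16.

## 2 Definitions

For $\rho\ge1$, a *$\rho$-metric* on $\mathcal X$ is a symmetric function $D:\mathcal X^2\to[0,\infty)$ with $D(x,x)=0$ and $D(x,y)\le\rho(D(x,u)+D(u,y))$. A *metric* is a $1$-metric. Distinct points may be at distance zero. A *loss* is a nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. Together with a metric $d$, it defines the $M$-estimator $D=\psi\circ d$.

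**Definition 1.** $D$ has *order $z$* if $D^{1/z}$ is a metric. A loss is *standard* if $\psi(x)=\chi(x^2)$ for a concave function $\chi$.

If $D$ has order $z\ge1$, it is a $2^{z-1}$-metric. If $\psi(x)/x^z$ is nonincreasing, then $\psi^{1/z}$ is subadditive, so $\psi\circ d$ has order $z$. In particular, every standard loss gives order $2$. The losses in Table 1 are standard, as are their rescalings $\psi(x/\tau)$. Hidden constants in our upper bounds depend only on $z$ and $\rho$.

**Table 1.** The estimators named in [6]. Tukey's loss is given in its usual continuous form.

| Estimator | $\chi(u)$ |
|---|---|
| $k$-median | $\sqrt u$ |
| $k$-means | $u$ |
| Huber | $u/2$ if $u<1$, and $\sqrt u-1/2$ otherwise |
| Cauchy | $\log(1+u)$ |
| Tukey | $(1-(1-\min(u,1))^3)/6$ |

Let $P_t$ consist of the first $t$ stream points, counted with multiplicity. A *query* is a nonempty set $C\subseteq\mathcal X$ of at most $k$ points. For a set $Q$ with weights $w$, let
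$$\mathrm{COST}(Q,C)=\sum_{q\in Q}w(q)D(q,C),\qquad D(q,C)=\min_{c\in C}D(q,c).$$
Stream points have unit weight. We write $\mathrm{OPT}$ for the minimum of $\mathrm{COST}(P_t,C)$ over all queries at the current time $t$. It never decreases.

**Definition 2.** A weighted set $Q$ is a *$(k,\epsilon)$-coreset* of $P$ if $|\mathrm{COST}(Q,C)-\mathrm{COST}(P,C)|\le\epsilon\,\mathrm{COST}(P,C)$ for every query $C$.

**The model.** The algorithm is given $k$, parameters $\epsilon,\delta\in(0,1)$, and an integer $n\ge2$ that bounds both the stream length and $|\mathcal X|$. There are thus at most $n^k$ queries. A dependence on $\log|\mathcal X|$ is necessary even offline [13]. For a stream fixed in advance, $\mathcal X$ need only contain the stream and the admissible centers.

The algorithm accesses $D$ only by evaluating it on stored points. A point or a number occupies one word. A distance evaluation, an arithmetic operation or a biased coin flip takes constant time. An *adaptive* stream may choose each point with knowledge of all coins flipped so far.

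Throughout, we put
$$J=\lceil\log_2n\rceil,\qquad s=(k+5)(J+1)+\lceil\ln(8/\delta)\rceil.$$
Then $s=O(k\log n+\log\frac1\delta)$, $J+1\le n$ and $e^{-s}\le\delta n^{-(k+5)}/8$. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^s$ with probability at most $e^{-s}$.

## 3 Our Techniques

We partition the stream into at most $M$ *cells*. For each cell we store its size and one random representative. Define
$$\mathrm{load}(G)=|G|\max_{p,q\in G}D(p,q).$$
If every load is $O(\mathrm{OPT}/M)$ and $M$ is about $s/\epsilon^2$, the representatives form a coreset when $D$ has order $2$. Offline, this is a variant of Chen's ring sampling [11] with the variance reduction of [14, 27]. There are two obstacles to using it on a stream.

The first is that cells must be merged many times, and the choice of merges depends on their representatives. We prove a Hoeffding-type inequality that tolerates any such dependence. Its bound involves only the current cells, so error does not accumulate with the number of merges.

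The second is speed. We open cells at random and work in phases, following Meyerson [26] and the streaming algorithms of [10, 9]. Those algorithms compare each point with at least $k\log n$ centers in the worst case. We instead keep a list of $2k$ anchors at each of $J+1$ distance scales. A pointer moves one scale finer at each arrival, and moves coarser after an unsuccessful search. It inspects $O(1)$ lists per point on average, and the excess cost from using too coarse a scale decays geometrically. At the end of a phase, farthest-first traversal [19] on blocks of $4k$ cells removes a constant fraction of the cells and determines the next load bound. A queue turns the amortized time bound into a worst-case bound.

## 4 Related Work

**Table 2.** Streaming coresets in general metric spaces, for $\delta=1/n$. The first row uses the offline construction of [27].

| Objective | Space | Worst-case update time | Paper |
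|---|---|---|---|
| $k$-median, $k$-means | $O(\epsilon^{-2}k\log^4n)$ | $\mathrm{poly}(k,\epsilon^{-1},\log n)$ | merge-and-reduce [20] |
| $M$-estimators | $O(\epsilon^{-2}k\log k\log n)$ | $O(\epsilon^{-2}k\log k\log n)$ | [6], as stated |
| One standard loss | $\Theta(\epsilon^{-2}k\log n)$ | $\Theta(k)$ | This paper |
| Order $z\ge2$ | $O(\epsilon^{-z}k\log n)$ | $\Theta(k)$ | This paper |
| All standard losses at once | $\Theta(\epsilon^{-2}k\log^2n)$ | $\Theta(k)$ | This paper |
| Any $\rho$-metric, $\rho>1$ | $\Theta(\epsilon^{-2}k^2\log n)$ | $O(k+\epsilon^2\log n)$ | This paper |

**Offline coresets.** Cohen-Addad, Saulpic and Schwiegelshohn [14] obtained size $\tilde O(\epsilon^{-\max(2,z)}k\log n)$ for $D=d^z$. Prabhu, Schwiegelshohn, Shyam and Waingarten [27] obtained $O(\epsilon^{-2}k\log n)$ for $k$-median and $k$-means, matching the lower bound of [13]. Lower bounds for higher powers appear in [24, 23].

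**Streaming and update time.** On a Euclidean grid, the algorithms of [16, 15, 28] nearly match offline space, and [15] achieves amortized time sublinear in $k$. These results use coordinates. In general metrics, even a constant approximation requires $\Omega(nk)$ total time [25]. Henzinger and Kale [21] maintain metric coresets under insertions and deletions in $\tilde O(k^2)$ time for constant $\epsilon$. For insertions alone, batching gives $\tilde O(k)$ amortized distance evaluations; see [22]. Constant-factor solutions can be maintained fully dynamically in $\tilde O(k)$ amortized time [5] and worst-case time [18]. Our algorithms do not support deletions.

**Adaptive streams.** Ben-Eliezer and Yogev [4] used martingales and a union bound over queries to analyze sampling from adaptive streams, and we follow that outline. Merge-and-reduce is robust, with its usual polylogarithmic overhead [7]. Cohen, Gribelyuk, Manurangsi and Stemmer [12] give a robust Meyerson-based clustering sketch with approximation factor $O(\log\Delta/\log\log\Delta)$, where $\Delta$ is the aspect ratio. Unlike ours, their result does not require a finite ambient space.

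**Several objectives at once.** Simultaneous coresets are known for a range of powers [3] and for ordered weighted objectives [8], where an extra logarithmic factor is also necessary. Our construction for all standard losses borrows the hierarchy of random halving buffers from quantile sketches [1, 17].

## 5 Streaming Algorithm

**Theorem 3 (Main Theorem).** *Let $D$ have order $z$ for a constant $z\ge2$. There is an insertion-only streaming algorithm that, in every execution, uses $O(\epsilon^{-z}(k\log n+\log\frac1\delta))$ space and $O(k)$ worst-case update time. It explicitly maintains a weighted subset of the stream. With probability at least $1-\delta$, this subset is a $(k,\epsilon)$-coreset of $P_t$ for all $t$, even if the stream is adaptive. For every standard loss, the theorem applies with $z=2$.*

Section 5.1 bounds the sampling error. Section 5.2 gives two deterministic tools. Section 5.3 presents the algorithm and proves the theorem.

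### 5.1 Bounding the Sampling Error

A *merge process* maintains a partition of the arrived points into groups, each with a representative $\mathrm{rep}(G)\in G$. A step either adds a new singleton or merges two groups $G_1,G_2$. The choice of step may depend on the whole past. In a merge, a fresh coin selects $\mathrm{rep}(G_i)$ as the new representative with probability $|G_i|/(|G_1|+|G_2|)$. The *summary* $Q$ gives weight $|G|$ to $\mathrm{rep}(G)$.

For $F:\mathcal X\to\mathbb R$, define
$$\mathrm{err}(G)=|G|F(\mathrm{rep}(G))-\sum_{p\in G}F(p),\qquad a(G)=|G|\Big(\max_GF-\min_GF\Big).$$

**Lemma 4.** *Fix $F$ and $\lambda>0$. With probability at least $1-2e^{-s}$, after every step of a merge process,*
$$\Big|\sum_G\mathrm{err}(G)\Big|\le\frac s\lambda+15\sum_G\min\big(a(G),\lambda a(G)^2\big).$$

**Proof.** Let $b(u)=u/(1+2u)$ and $\phi(u)=u\,b(u)=(u-b(u))/2$. Both increase on $[0,\infty)$. For a group $G$, put
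$$y=\lambda\,\mathrm{err}(G),\quad u=\lambda a(G),\quad x=\frac y{1+2u},\quad\Psi(G)=(1+x)e^{-12\phi(u)}.$$
Since $|y|\le u$, we have $|x|\le b(u)\le\frac12$. We claim that $\prod_G\Psi(G)$ is a supermartingale. A singleton has $\Psi=1$, so only merges matter.

Suppose $G_1,G_2$ merge into $G$, and use subscripts accordingly. The value $u$ is determined before the coin is flipped, and $u\ge u_1+u_2$. The conditional mean of $x$ is $\bar x=(y_1+y_2)/(1+2u)$. Let $\Delta=\phi(u)-\phi(u_1)-\phi(u_2)$. Using $1/(1+2u)=1-2b(u)$, we get
$$|\bar x-x_1-x_2|\le\sum_{i=1}^22u_i\big(b(u)-b(u_i)\big)\le2\Delta.$$
Moreover,
$$\Delta\ge\frac{b(u_1)+b(u_2)-b(u_1+u_2)}2=b(u_1)b(u_2)\frac{2+2u_1+2u_2}{1+2u_1+2u_2}\ge|x_1x_2|.$$
As $(1+x_1)(1+x_2)\ge\frac14$, it follows that
$$1+\bar x\le(1+x_1)(1+x_2)+3\Delta\le(1+x_1)(1+x_2)e^{12\Delta}.$$
So the conditional mean of $\Psi(G)$ is at most $\Psi(G_1)\Psi(G_2)$, which proves the claim.

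Next, $\ln(1+x)\ge x-x^2$, $x\ge y-2\phi(u)$ and $x^2\le\phi(u)$. Hence $\ln\Psi(G)\ge y-15\phi(u)\ge y-15\min(u,u^2)$. Apply Ville's inequality for $F$ and for $-F$. ∎

**Corollary 5.** *With probability at least $1-\delta/4$, the following holds after every step and for every query $C$. If $F=D(\cdot,C)$ and $T=\mathrm{COST}(P_t,C)>0$, then*
$$|\mathrm{COST}(Q,C)-T|\le\epsilon T+30\sum_G\min\Big(a(G),\frac{s\,a(G)^2}{\epsilon T}\Big).$$

**Proof.** Call the positive numbers $2^iF(x)$, with $x\in\mathcal X$ and $0\le i\le J$, the *scales* of $F$. There are at most $n^2$ of them. Since $\max_{P_t}F\le T\le n\max_{P_t}F$, some scale $T'$ lies in $(T/2,T]$. Apply Lemma 4 with $\lambda=s/(\epsilon T')$ for every query and every scale, and take a union bound. ∎

When $T=0$, every weighted subset of the stream also has cost zero. We ignore this case from now on.

### 5.2 Pairing and Scheduling

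**Lemma 6.** *Given $4k$ points of a $\rho$-metric space, possibly with repetitions, one can compute in $O(k^2)$ time a radius $R\ge0$ and $k$ disjoint pairs such that:*

1. *each pair $p,q$ has $D(p,q)\le2\rho R$;*
2. *for every query $C$, at least $k$ of the $4k$ points have $D(p,C)\ge R/(2\rho)$.*

**Proof.** Select $2k$ of the points one at a time, always taking an unselected point farthest from those selected. Assign each point to a nearest selected point, and let $R$ be the largest assignment distance. Pair up points with the same assignment. At most $2k$ stay unpaired, which gives the first claim.

One further selection would give $2k+1$ points at pairwise distance at least $R$. No two of these are at distance less than $R/(2\rho)$ from the same center, which gives the second claim. ∎

**Lemma 7.** *Suppose that, in every execution, an algorithm spends at most $\tau(u+B)$ steps on any $u$ consecutive points. Then it can run with $O(\tau)$ worst-case update time and a queue of $O(B)$ waiting points.*

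**Proof.** After each arrival, perform $2\tau$ steps or work until idle. If the algorithm starts idle and then stays busy throughout $u$ arrivals, it has spent $2\tau u$ steps on those $u$ points. Hence $u\le B$. ∎

Whenever we use Lemma 7, waiting points belong to the summary as singletons, and each merge is one indivisible constant-time step. The memory therefore always holds the summary of a merge process on all arrived points, even in the middle of a long computation.

### 5.3 Maintaining the Cells

The algorithm and Lemmas 8 and 9 apply to every $\rho$-metric. The order of $D$ is used only in the final step.

#### 5.3.1 Overview of the algorithm

Let $M\ge1440s$ be a multiple of $16k$. The algorithm keeps a bound $\theta$ on the loads. Level $j\in\{0,\dots,J\}$ has radius
$$r_j=\frac{\theta}{2\rho\,2^j}$$
and a list $A_j$ of at most $2k$ *anchors*. Each anchor has at most one *open* cell. When an anchor is discarded, its cells remain in the partition.

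**Algorithm 1.**

```
 1  θ ← 0;  j ← J;  A_0, ..., A_J ← ∅
 2  for the next point p do
 3      j ← min(j + 1, J)
 4      loop
 5          if some c in A_j has D(p,c) ≤ r_j then exit loop
 6          with probability 2^(-j) do            (p has missed at level j)
 7              if |A_j| = 2k then A_j ← ∅
 8              add the new anchor c = p to A_j;  exit loop
 9          j ← j − 1
10      if c has an open cell then merge {p} into it
11      else make {p} the open cell of c
12      if this cell has 2^j points then close it
13      if there are M cells then
14          COMPRESS;  A_0, ..., A_J ← ∅          (the phase ends)
```

The inner loop stops at level $0$ at the latest. The procedure COMPRESS has four steps.

1. Put a cell $G$ in class $i$ if $2^i\le|G|<2^{i+1}$. Cut each class into blocks of $4k$ cells. Fewer than $4k(J+1)\le M/2$ cells are left over, so we can choose exactly $M/(8k)$ blocks.
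2. Apply Lemma 6 to the representatives of each chosen block. A block of class $i$ and radius $R$ has *price* $2^iR$.
3. Using linear-time selection, split these blocks into a cheaper half and a dearer half. Let $\pi$ be the largest price in the cheaper half. Set $\theta\leftarrow8\rho^3(\theta+\pi)$.
4. In each block of the cheaper half, merge the $k$ pairs of cells given by Lemma 6.

This reduces the number of cells by $M/16$. Consequently, every completed phase creates at least $M/16$ cells.

#### 5.3.2 Proof of correctness

Summing $D(p,C)\le\rho(D(p,q)+D(q,C))$ over $q\in G$ gives
$$|G|\max_{p\in G}D(p,C)\le\rho\big(\mathrm{load}(G)+\mathrm{COST}(G,C)\big).\tag{1}$$
We begin with the properties that do not depend on the coins.

**Lemma 8.** *In every execution of Algorithm 1:*

1. *there are at most $M$ cells, each of load at most $\theta$;*
2. *COMPRESS replaces $\theta$ by a value that is $O(\theta+\mathrm{OPT}/M)$;*
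3. *any $u$ consecutive points take $O(k(u+M))$ steps.*

**Proof.** Line 13 bounds the number of cells. A cell built at level $j$ has at most $2^j$ points, all within $r_j$ of its anchor. Its load is thus at most $2^j\cdot2\rho r_j=\theta$.

Now suppose COMPRESS merges cells $G,G'$ from a block of class $i$ and radius $R$, and let $\theta$ denote the old bound. Distances within either cell are at most $\theta/2^i$. Passing through the two representatives shows that all distances in $G\cup G'$ are at most $2\rho^2\theta/2^i+2\rho^3R$. Since $|G\cup G'|<2^{i+2}$, the new load is at most $8\rho^3(\theta+\pi)$. As $\theta$ never decreases, the first claim follows.

For the second claim, let $C$ be an optimal query. By Lemma 6, the dearer half contains $M/16$ cells with $|G|D(\mathrm{rep}(G),C)\ge\pi/(2\rho)$. Summing (1) over these cells yields $\pi\le2\rho^2\theta+32\rho^2\,\mathrm{OPT}/M$.

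For the third claim, note that $j$ rises by at most one per point. So $u$ consecutive points cause at most $2u+J$ iterations of the inner loop, each taking $O(k)$ time. They cause at most $1+16u/M$ executions of Line 14, each taking $O(kM)$ time. Initialization takes $O(M)$ time and is charged to the first point. ∎

Repeated use of the second claim could make $\theta$ grow exponentially. The next lemma excludes this, because a phase is unlikely to end while $\theta$ is much larger than $\mathrm{OPT}/M$.

**Lemma 9.** *With probability at least $1-\delta/4$, we have $\theta=O(\mathrm{OPT}/M)$ at all times.*

**Proof.** By Lemma 8, it suffices to show that $\theta\le9216\rho^2\,\mathrm{OPT}/M$ whenever COMPRESS is called. This is trivial when $\theta=0$.

Fix a phase number and a query $C$. All counts below refer to this phase. Give a miss of $p$ at level $j$ the *mass* $2^{-j}$, which is the probability that it opens an anchor. Call the miss *far* if $D(p,C)>r_j/(2\rho)$. Let $Z$ be the total mass of all misses and $Y$ the number of anchors opened. Let $Z_C$ and $Y_C$ be the same quantities for far misses.

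Whether a miss is far is determined before its coin is flipped. A Bernoulli variable $\xi$ with mean $q$ satisfies $\mathbb Ee^{\xi}\le e^{2q}$ and $\mathbb Ee^{-\xi}\le e^{-q/2}$. Therefore $e^{Y_C-2Z_C}$ and $e^{Z/2-Y}$ are supermartingales. Except with probability $n(n^k+1)e^{-s}\le\delta/4$, all phases and queries satisfy
$$Y_C\le2Z_C+s,\qquad Z\le2Y+2s.\tag{2}$$
Assume (2), and consider a completed phase with $\theta>0$.

*Far misses have small mass.* A point misses at most once per level, and a far miss has $2^{-j}<4\rho^2D(p,C)/\theta$. Summing a geometric series for each point gives
$$Z_C\le8\rho^2\,\mathrm{COST}(P_t,C)/\theta.\tag{3}$$

*Many anchors come from far misses.* At each level $j$, split the anchors into consecutive batches of $2k$. Anchors in one batch are at pairwise distance more than $r_j$. Each center of $C$ is therefore within $r_j/(2\rho)$ of at most one of them. At least $k$ anchors of every complete batch come from far misses, so
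$$Y\le2Y_C+2k(J+1)\le2Y_C+2s.\tag{4}$$

*Few cells are created.* Let $j(p)$ be the level at which $p$ is placed, and let $W=\sum_p2^{-j(p)}$. At most $W$ cells are closed on Line 12, and each anchor has at most one other cell. The phase thus creates at most $Y+W$ cells.

If $p$ misses, its last miss is at level $j(p)$ or $j(p)+1$. Then $2^{-j(p)}$ is at most twice the mass of its misses. If $p$ does not miss, it has a predecessor $p'$ in the phase, because the lists start empty. Then Line 3 gives $2^{-j(p)}\le2^{-j(p')}/2+1/n$. Summing over $p$, we get $W\le2Z+W/2+1$, that is, $W\le4Z+2$.

Combining this with (2) and (4),
$$\frac M{16}\le Y+4Z+2\le9Y+8s+2\le36Z_C+45s.$$
Since $45s\le M/32$, inequality (3) for an optimal $C$ gives $\theta\le9216\rho^2\,\mathrm{OPT}/M$. ∎

**Proof of Theorem 3.** Let $\rho=2^{z-1}$, and let $M$ be the least multiple of $16k$ that is at least $1440s\epsilon^{-z}$. By Lemmas 7 and 8, Algorithm 1 runs in $O(M)$ space with $O(k)$ worst-case update time.

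Assume the events of Corollary 5 and Lemma 9. Fix a time and a query $C$, and let $T=\mathrm{COST}(P_t,C)$. Then $M\theta=O(T)$. Waiting points have $a=0$. For a cell $G$, put
$$g=\min_{p\in G}D(p,C)^{1/z},\qquad h=\max_{p,q\in G}D(p,q)^{1/z}.$$
Then $|G|g^z\le\mathrm{COST}(G,C)$ and $|G|h^z\le\theta$. The triangle inequality for $D^{1/z}$ gives
$$a(G)\le|G|\big((g+h)^z-g^z\big)\le z|G|h(g+h)^{z-1}.$$
If $h\le\epsilon g$, then $a(G)=O(\epsilon\,\mathrm{COST}(G,C))$. Otherwise $g+h\le2h/\epsilon$, and
$$a(G)^2\le z^2\cdot|G|h^2(g+h)^{z-2}\cdot|G|(g+h)^z=O\big(\epsilon^{2-z}\theta\,(\mathrm{COST}(G,C)+\theta)\big).$$
By Corollary 5, the error is at most
$$O(\epsilon T)+O\Big(\frac s{\epsilon T}\,\epsilon^{2-z}\theta\,(T+M\theta)\Big)=O\Big(\epsilon T+\frac{s\epsilon^{1-z}T}M\Big)=O(\epsilon T).$$
Dividing $\epsilon$ by a suitable constant completes the proof. ∎

## 6 Extensions

### 6.1 One Coreset for All Standard Losses

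**Theorem 10.** *Let $d$ be a metric. There is an insertion-only streaming algorithm with $O(\epsilon^{-2}(k\log n+\log\frac1\delta)\log n)$ space and $O(k)$ worst-case update time that has the following guarantee. With probability at least $1-\delta$, at all times its summary is a $(k,\epsilon)$-coreset for $\psi\circ d$ for every standard loss $\psi$. The stream may be adaptive.*

Let $m$ be the least multiple of $64k$ that is at least $2^{14}s/\epsilon^2$. Buffer $j$ holds points of weight $2^j$, and new points enter buffer $0$. While some buffer $j$ has at least $m$ points, we *compact* it:

1. Cut $m$ of its points into blocks of $4k$, and apply Lemma 6 to each block, using $d$.
2. Take the half of the blocks with the smallest radii. Call the largest of these radii the *threshold*.
3. For each of the $m/8$ pairs in these blocks, move a uniformly random member to buffer $j+1$ and delete the other.

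Buffers never exceed $9m/8$ points, and only buffers $0,\dots,J$ are used. A compaction takes $O(km)$ time and deletes $m/8$ points. Hence any $u$ consecutive points take $O(k(u+m\log n))$ steps, and Lemma 7 gives the stated space and time.

It suffices to treat finitely many losses. Fix a query $C$, and let $\tau_1<\dots<\tau_r$ be the positive values of $d(\cdot,C)$. For a standard loss, let $\beta_1\ge\dots\ge\beta_r\ge0$ be the successive slopes of $\chi$ between $0,\tau_1^2,\dots,\tau_r^2$, and put $\beta_{r+1}=0$. At every value $x$ of $d(\cdot,C)$,
$$\psi(x)=\sum_i(\beta_i-\beta_{i+1})\min(x,\tau_i)^2.$$
Nonnegative combinations preserve relative error. We may therefore assume that $\psi(x)=\min(x,\tau)^2$, with at most $n$ choices of $\tau$ per query. Write $F=\psi(d(\cdot,C))$ and $T=\sum_{p\in P_t}F(p)$. Let $R_j$ be the largest threshold used so far in buffer $j$, or zero if there is none.

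**Lemma 11.** *With probability at least $1-\delta/4$, at all times and for all $C$ and $\tau$,*
$$\sum_j2^j\psi(2R_j)\le1024\,T/m.$$

**Proof.** Fix $H\subseteq\mathcal X$ and $j\ge1$. Let $N_i$ count the points of $H$ that have entered buffer $i$ so far. Consider
$$\exp\big(N_j-(e-1)2^{-j}N_0\big)\prod_{i<j}\ \prod_{p\in H\text{ now in buffer }i}\big(1+(e-1)2^{i-j}\big).$$
An insertion into buffer $0$ does not increase this quantity. Now consider a pair in buffer $i<j$, and put $x=(e-1)2^{i-j}$. A survivor in $H$ contributes a factor $1+2x$, also when $i=j-1$. If both members lie in $H$, this replaces the larger factor $(1+x)^2$. If exactly one does, the mean of the new factor equals the old factor $1+x$.

The quantity is thus a supermartingale. Except with probability $e^{-s}$, we always have
$$N_j\le2^{1-j}N_0+s.$$
This bound is trivial for $j=0$. Take a union bound over $j$ and over the at most $n^{k+1}$ nonempty sets of the form $\{x:d(x,C)\ge r\}$.

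Suppose buffer $j$ was compacted with threshold $R_j$. By Lemma 6, the other half of its blocks contained $m/8$ points at distance at least $R_j/2$ from $C$. Since $s\le m/16$, at least $2^jm/32$ stream points are that far from $C$.

List the values of $F$ on $P_t$ as $F_1\ge F_2\ge\cdots$, followed by zeros. We have shown that $\psi(2R_j)\le16\psi(R_j/2)\le16F_{2^jm/32}$. The index ranges $(2^jm/64,\,2^jm/32]$ are disjoint, so $\sum_j(2^jm/64)F_{2^jm/32}\le T$. The lemma follows. ∎

**Proof of Theorem 10.** Processing a pair $p,q$ in buffer $i$ changes the cost of the summary by $\pm2^i(F(p)-F(q))$, with a fresh fair sign. Let $E_j$ be the sum of these changes over buffers $i<j$, and let $V_j$ be the sum of their squares. The total error is $E_J$.

For fixed $\lambda$, both $\exp(\pm\lambda E_j-\lambda^2V_j/2)$ are supermartingales. Take $\lambda=2s/(\epsilon T')$, where $T'$ ranges over the scales of $F$ from Corollary 5. A union bound over $C,\tau,T',j$ and the sign has at most $2n^{k+4}$ terms. So, except with probability $\delta/4$, we always have
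$$|E_j|\le\frac{\epsilon T}2+\frac{2sV_j}{\epsilon T}.\tag{5}$$

Assume (5) and the event of Lemma 11, and fix a time. Let $T_i$ be $2^i$ times the sum of $F$ over all points that have ever entered buffer $i$. Then $T_0\le T$ and $T_{i+1}\le T_i+E_{i+1}-E_i$, so $T_i\le T+E_i$. A pair in buffer $i$ satisfies $|\sqrt{F(p)}-\sqrt{F(q)}|\le\min(2R_i,\tau)$, and hence
$$(F(p)-F(q))^2\le2\psi(2R_i)\,(F(p)+F(q)).$$
It follows that $V_j\le2\sum_{i<j}2^i\psi(2R_i)\,T_i$.

We prove $|E_j|\le\epsilon T$ by induction, starting from $E_0=0$. The hypothesis gives $T_i\le2T$ for $i<j$. Lemma 11 then gives $V_j\le4096T^2/m$. By (5) and the choice of $m$, we get $|E_j|\le\epsilon T$. ∎

### 6.2 Arbitrary $\rho$-Metrics

**Theorem 12.** *For every $\rho$-metric, the coreset guarantee of Theorem 3 can be achieved with $O(\epsilon^{-2}k(k\log n+\log\frac1\delta))$ space and $O(k+\epsilon^2\log\frac n\delta)$ worst-case update time.*

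We need the adaptive sampling argument of Aggarwal, Deshpande and Kannan [2], which we repeat for $\rho$-metrics.

**Lemma 13.** *Let $B$ be a set of at most $M$ positively weighted points, with optimal query cost $\mathrm{OPT}(B)$. In $O(kM)$ time one can find a set $A$ of $O(k)$ points that satisfies $\mathrm{COST}(B,A)\le18\rho^2\mathrm{OPT}(B)$ with probability at least $1/2$.*

**Proof.** Start with any point of $B$. Add $\lceil32\rho^2k\rceil$ points one at a time, each drawn with probability proportional to its current weighted cost. Stop if the cost becomes zero.

Consider an optimal cluster with center $c$, weight $W$ and average cost $\mu$. Put $x=D(c,A)$, and call the cluster *settled* if $x\le8\rho\mu$. Its cost under $A$ is at most $\rho W(\mu+x)$. This is at most $9\rho^2W\mu$ if it is settled, and at most $2\rho Wx$ otherwise.

Points with $D(p,c)\le2\mu$ carry weight at least $W/2$, and drawing one of them settles the cluster. If the cluster is unsettled, each such point has $D(p,A)\ge x/\rho-2\mu\ge x/(2\rho)$. These points then carry at least a $1/(8\rho^2)$ fraction of the cluster's cost.

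While the cost exceeds $18\rho^2\mathrm{OPT}(B)$, unsettled clusters carry at least half of it. Each such draw therefore settles a new cluster with probability at least $1/(16\rho^2)$. The expected number of such draws is at most $16\rho^2k$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 12.** Run Algorithm 1 with $M=\Theta(s)$, and put $L=\lceil s/\epsilon^2\rceil$. We divide each cell into *strata*, kept in a linked list. A new point is a singleton stratum, and merging two cells concatenates their lists. The strata form a second merge process, and its summary is our output.

After every $kL$ points we thin the strata. Let $B$ consist of the cell representatives, weighted by cell size. Run Lemma 13 on $B$ a total of $\lceil\log_2(4n/\delta)\rceil$ times. Keep the cheapest result $A$, and let $\Gamma=\mathrm{COST}(B,A)$. Let $c_G\in A$ be nearest to $\mathrm{rep}(G)$, and let $W_G$ be the total size of the cells assigned to $c_G$. In the manner of the sensitivity bound in [6, Lemma 6], define
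$$\sigma_G=\frac1{M|G|}+\frac{D(\mathrm{rep}(G),c_G)}\Gamma+\frac1{W_G},$$
where $0/0=0$. In one pass over the list of each cell $G$, merge pairs of strata of size at most $1/(L\sigma_G)$ until at most one such stratum remains.

Since $\sum_G|G|\sigma_G\le2+|A|$, thinning leaves at most $M+L(2+|A|)=O(kL)$ strata. It takes $O(kM\log\frac n\delta+kL)$ time. Lemma 7, with a queue of $O(kL)$ points, gives the stated space and time.

With probability at least $1-\delta$, the event of Lemma 9 holds, Corollary 5 holds for the strata, and every thinning has $\Gamma\le18\rho^2\mathrm{OPT}(B)$. Assume this, fix a query $C$, and write $T$ for its current cost.

At a thinning, (1) gives $\mathrm{COST}(B,C)=O(T)$, and hence $\Gamma=O(T)$. Also $W_GD(c_G,C)\le\rho(\Gamma+\mathrm{COST}(B,C))=O(T)$. For every $p\in G$, therefore,
$$D(p,C)\le\frac{\rho\theta}{|G|}+\rho^2D(\mathrm{rep}(G),c_G)+\rho^2D(c_G,C)=O(\sigma_GT).$$
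A newly merged stratum $H$ has size at most $2/(L\sigma_G)$, so $a(H)=O(T/L)$. This bound persists as $T$ grows, and it is trivial for singletons. By (1), we also have $\sum_Ha(H)\le\rho(M\theta+T)=O(T)$ at all times. Hence $\sum_Ha(H)^2=O(T^2/L)$, and Corollary 5 bounds the error by $O(\epsilon T)$. Rescaling $\epsilon$ completes the proof. ∎

## 7 Lower Bounds

### 7.1 Space

**Theorem 14.** *Fix $z\ge2$, $\rho>1$, and a loss $\psi$ with $\psi(x_0)<\psi(2x_0)$ for some $x_0>0$. There are constants $\epsilon_0,c_0>0$ such that, for $k\ge2$, $\epsilon\le\epsilon_0$ and $n\ge(k/\epsilon)^{c_0}$, some inputs require $(k,\epsilon)$-coresets of the following sizes:*

1. *$\Omega(\epsilon^{-2}k\log n)$ for $D=\psi\circ d$;*
2. *$\Omega(\epsilon^{-z}k\log n)$ for $D=d^z$, provided $k\ge\epsilon^{-z}$;*
3. *$\Omega(\epsilon^{-2}k^2\log n)$ for a $\rho$-metric;*
4. *$\Omega(\epsilon^{-2}k\log^2n)$ for all standard losses at once.*

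*These bounds hold offline, for arbitrary weighted subsets of $\mathcal X$.*

We include parts 1 and 2 for completeness and do not claim them as new; compare [13, 24, 23]. The idea of spending half of the centers on one cluster, while the others cover the remaining clusters, is from [24].

Part 3 contradicts Theorem 3 of [6] for arbitrary $\rho$-metrics, as one sees by fixing $\epsilon,\delta$ and letting $k$ grow. The sample size in Theorem 5 of [6] accounts for the queries by a factor $\log n$, although there are about $n^k$ of them. For standard losses in finite spaces, the bound stated in [6] is true and follows from our Theorem 3.

All four parts use one gadget. Let $h=\lfloor k/2\rfloor$, $\ell=\lfloor\frac14\log_2n\rfloor$ and $K=\lceil n^{1/4}\rceil$. Let $b\ge2$ be a power of two with $b=O(\epsilon^{-2})$.

Polynomials of degree at most $3$ over $\mathbb F_b$ give a $4$-wise independent uniform sign vector $\xi\in\{\pm1\}^b$ with at most $b^4$ possible values. Its moments satisfy $\mathbb E\langle\xi,v\rangle^2=\|v\|_2^2$ and $\mathbb E\langle\xi,v\rangle^4\le3\|v\|_2^4$. Hölder's inequality then gives
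$$\mathbb E|\langle\xi,v\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3b}.$$
Let $\Sigma$ be the set of $\ell\times b$ matrices in which every row is $\xi$ or $-\xi$, for one common value $\xi$. Then $\Sigma=-\Sigma$ and $|\Sigma|\le b^42^\ell$. Averaging over $\xi$ and choosing the best sign in each row shows that
$$\max_{\sigma\in\Sigma}\langle\sigma,v\rangle\ge\|v\|_1/\sqrt{3b}\qquad\text{for all }v\in\mathbb R^{\ell\times b}.\tag{6}$$

A *gadget* has $h$ blocks, each an $\ell\times b$ array of *data points*. It thus has $u=h\ell b$ data points. For each block and each $\sigma\in\Sigma$, it also has $K$ *test points*. These are *adjacent* to exactly those data points of the block at which $\sigma=+1$.

Only data points occur in the stream. We use at most $\max(k,\log_2n)$ gadgets and at most one further point. For large $c_0$, there are at most $n$ points in all, and fewer than $K$ of them are data points. It therefore suffices to consider coresets with fewer than $K$ points.

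**Lemma 15.** *Suppose each data point of a gadget occurs $w$ times in the stream $P$. Let $0\le\alpha<\beta$, and let $C_0$ be a set of at most $h$ points. Assume that for every set $S$ of one test point per block, the query $C=S\cup C_0$ satisfies the following:*

- *a data point of the gadget costs $\alpha$ if it is adjacent to $S$, and $\beta$ otherwise;*
- *the cost of every other point outside $S$ does not depend on $S$;*
- *$\mathrm{COST}(P,C)\le3wu\beta$.*

*If $\sqrt b<(1-\alpha/\beta)/(24\epsilon)$, then every $(k,\epsilon)$-coreset $Q$ with fewer than $K$ points contains at least $u/2$ data points of the gadget.*

**Proof.** Suppose not. For each data point $p$ of the gadget, let $v(p)$ be its weight in $Q$ minus $w$. Then $\|v\|_1\ge wu/2$. In each block, choose $\sigma$ by (6). Let $S^+$ and $S^-$ consist of test points outside $Q$ for these matrices and for their negatives, respectively.

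The signed errors of $Q$ on $S^+\cup C_0$ and $S^-\cup C_0$ differ by at least
$$(\beta-\alpha)\|v\|_1/\sqrt{3b}\ge(\beta-\alpha)wu/(4\sqrt b).$$
The coreset property bounds this difference by $6\epsilon wu\beta$, contradicting the assumption on $b$. ∎

**Proof of Theorem 14.** In each part, Lemma 15 applies to every gadget. In parts 1, 3 and 4, the ratio $\alpha/\beta$ is a constant below $1$, so we can take $b=\Theta(\epsilon^{-2})$ and $u=\Theta(\epsilon^{-2}k\log n)$. In parts 1–3, we take $w=1$ and let $C_0$ contain one data point from each of the other gadgets. All distances below are between distinct points.

*Part 1.* Use one gadget. Let $d=x_0$ on adjacent pairs and $d=2x_0$ otherwise. This is a metric, and $(\alpha,\beta)=(\psi(x_0),\psi(2x_0))$.

*Part 2.* Let $r=1/(100\epsilon)\ge2$, and use $\lfloor r^z\rfloor\le h$ gadgets with $b=2$. Let $d=1$ between data points of the same gadget, $d=r$ on adjacent pairs, and $d=r+1$ otherwise. Two sides of a triangle sum to at least $r+1$ unless both equal $1$, in which case the third does too. So $d$ is a metric.

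Here $(\alpha,\beta)=(r^z,(r+1)^z)$, and a query costs at most $u\beta+r^zu\le2u\beta$. Also $1-\alpha/\beta\ge1/(r+1)>24\sqrt2\,\epsilon$. The coreset thus has $\Omega(r^zk\log n)$ points.

*Part 3.* Use $h$ gadgets. Let $D=1/(2h)$ between data points of the same gadget, $D=1$ on adjacent pairs, and $D=\rho$ otherwise. The relaxed triangle inequality holds whenever a term on its right side is at least $1$. For three distinct points, the only other case is that all are data points of one gadget, and then it holds as well.

Here $(\alpha,\beta)=(1,\rho)$, and a query costs at most $u\rho+u/2$. The coreset thus has at least $hu/2$ points.

*Part 4.* Use gadgets with indices $1,\dots,L$, where $L=\lfloor\frac12\log_2n\rfloor$, and one extra point $o$ with index $0$. Points with indices $i'\le i$ are at distance $2^{i+1}$, except that adjacent points of gadget $i$ are at distance $2^i$.

To check the triangle inequality, let $i$ be the largest index in a triangle. If all three indices equal $i$, every side is $2^i$ or $2^{i+1}$. Otherwise two sides equal $2^{i+1}$ and the third is no larger.

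Repeat each data point of gadget $i$ exactly $w_i=2^{L-i}$ times. The stream has at most $u2^L\le n$ points. For gadget $i$, take $C_0=\{o\}$ and the standard loss $\min(x,2^{i+1})^2$. Then $(\alpha,\beta)=(4^i,4^{i+1})$, and a query costs at most
$$u\sum_{i'<i}w_{i'}4^{i'+1}+u\sum_{i'\ge i}w_{i'}4^{i+1}\le3w_iu\beta.$$
The coreset thus has at least $Lu/2$ points. ∎

### 7.2 Update Time

The following is a coreset version of the $\Omega(nk)$ bound of Mettu and Plaxton [25]. It shows that $\Omega(k)$ update time is necessary, even with amortization, once the output is a small fraction of the input.

**Theorem 16.** *Let $n\ge8$ and $\epsilon<1$. Suppose an algorithm always outputs at most $n/8$ of its $n$ input points, with weights, and that with probability at least $2/3$ they form a $(k,\epsilon)$-coreset for metric $k$-median. Then it makes more than $nk/128$ distance evaluations in the worst case.*

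**Proof.** Suppose it never makes more. Color the $n$ points independently and uniformly with $k$ colors. Let the distance be $0$ within a color and $1$ otherwise. Call a point *matched* if some evaluation between it and another point returns $0$.

Fix a point $p$, the algorithm's coins, and the colors of all other points. Until $p$ is matched, it is compared with a fixed sequence of points. So it is matched within its first $\lfloor k/8\rfloor$ evaluations with probability at most $1/8$. Moreover, at most $n/8$ points take part in more than $k/8$ evaluations. A uniformly random point $p$ is therefore unmatched and absent from the output with probability at least $5/8$.

Now give this random point a new color of its own. If it was unmatched, the execution does not change. Consider the query that contains one point of each color present among the other points. It has cost $1$ on the input and cost $0$ on every output that omits $p$. On the recolored inputs the algorithm thus fails with probability at least $5/8$, a contradiction. ∎

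Since this instance has only one nonzero distance, rescaling it gives the same bound for every nonzero loss.
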